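\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Complete Log-Concavity Beyond Coverage-Like Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdolazimi and Oveis Gharan proved that the generating polynomial of a strongly 2-coverage function on $n$ elements has a completely log-concave homogenization of degree $n+1$. We lower the degree to $n$, the least possible, and extend the theorem to a strictly larger cone of submodular functions. This cone is the largest possible among classes closed under minors and linear extensions. We then treat \emph{every} non-negative monotone submodular function. Its homogenization is $3/4$-fractionally log-concave, and it becomes completely log-concave when each set is replaced by its complement. Hence the weighted level sums of any such function are ultra log-concave.
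\end{abstract}

\section{Introduction}

A homogeneous polynomial with non-negative coefficients is \emph{completely log-concave}, or \emph{Lorentzian}, if it and all of its iterated derivatives in non-negative directions are either zero or log-concave on the positive orthant \cite{AOV18,BH20}. To a set function $f:2^{[n]}\to\R_{\ge0}$ we attach its \emph{homogenization} and its \emph{complementary polynomial},
\[
H_f(y,x)=\sum_{S\subseteq[n]}f(S)\,y^{n-|S|}x^S,
\qquad
H_f^*(y,x)=\sum_{S\subseteq[n]}f(S)\,y^{|S|}x^{[n]\setminus S},
\]
where $x^S=\prod_{i\in S}x_i$. Complete log-concavity of either one gives inequalities among the values of $f$, and fast random walks for sampling from $f$. So one would like to know which set functions have this property.

Abdolazimi and Oveis Gharan studied this question for monotone submodular functions. They introduced strongly 2-coverage functions (Definition~\ref{def:s2c}), a cone that contains coverage functions and sums of matroid rank functions.

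\begin{theorem}[{\cite[Theorem 3.9]{AO23}}]\label{thm:AO}
If $f$ is strongly 2-coverage, then $yH_f$ is completely log-concave.
\end{theorem}

The factor $y$ weakens the conclusion. Multiplying by $y$ preserves complete log-concavity, but dividing by $y$ does not, as $y(y^2+yx_1+yx_2+\frac43x_1x_2)$ shows. Some hypothesis beyond monotonicity and submodularity is also needed, by \cite[Proposition 7.1]{AO23}. This leaves three questions. Can the factor $y$ be removed? What is the right hypothesis? What remains true for arbitrary monotone submodular functions?

The closest results without the factor $y$ concern other families of coefficients. Br\"and\'en and Huh \cite{BH20} proved that $H_f$ is completely log-concave for $f=q^{-\operatorname{rk}}$, where $\operatorname{rk}$ is a matroid rank function and $0<q\le1$. Ardila-Mantilla, Cristancho, Denham, Eur, Huh and Wang \cite{ACDEHW26} extended this to all $f$ whose \emph{logarithm} has the gross substitutes property. That hypothesis already fails for the linear function with weights $1,2,3$. Hou and Thawinrak \cite{HT26} proved that $H_f^*$ is completely log-concave when $f(S)$ counts the lattice points with support $S$ in an integral polymatroid.

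\paragraph{Our Contribution.}
We answer the first two questions with a semidefinite relaxation of strong 2-coverage, which we call PSD-coverage. For every PSD-coverage function, $H_f$ itself is completely log-concave (Theorem~\ref{thm:main}). The new cone contains the functions $\log\det(I+L_S)$ for $L\succeq0$, which need not be strongly 2-coverage. It is closed under operations such as $f\mapsto\sqrt f$. A converse (Theorem~\ref{thm:converse}) shows that no larger class closed under minors and linear extensions satisfies the theorem.

For the third question, we prove that $H_f^*$ is completely log-concave for every non-negative monotone submodular $f$ (Theorem~\ref{thm:dual}). We also prove that $H_f(y^{3/4},x_1^{3/4},\dots,x_n^{3/4})$ is log-concave for all such $f$ (Theorem~\ref{thm:frac}). Both results have versions for self-bounding functions, which need not be submodular. One consequence is the following.

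\begin{theorem}\label{thm:ulc}
Let $f:2^{[n]}\to\R_{\ge0}$ be monotone and submodular, let $\lambda\in\R^n_{>0}$, and put $c_k=\sum_{|S|=k}f(S)\lambda^S$. Then for $0<k<n$,
\[
\left(\frac{c_k}{\binom nk}\right)^2\ \ge\ \frac{c_{k-1}}{\binom n{k-1}}\cdot\frac{c_{k+1}}{\binom n{k+1}}.
\]
\end{theorem}

Theorem~\ref{thm:AO} gives the weaker inequality with $n+1$ in place of $n$, and only for strongly 2-coverage functions. The content of Theorem~\ref{thm:ulc} lies in the arbitrary weights: for $\lambda=\one$, averaging the submodular inequality already shows that $c_k/\binom nk$ is concave.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Class & Homogenization & Complementary polynomial\\
\hline
PSD-coverage & CLC & CLC\\
monotone submodular & $3/4$-fractionally log-concave & CLC\\
self-bounding & $3/4$-fractionally log-concave & CLC after $y^k\mapsto y^k/k!$\\
\hline
\end{tabular}
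\caption{Our results. CLC means completely log-concave. Each class contains the one above it.}
\end{table}

\section{Preliminaries}

All set functions are non-negative, and $f(\emptyset)$ may be positive. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The \emph{quadratic part} of $f$ is the polynomial $\sum_{|S|=2}f(S)x^S$.

\subsection{Linear Algebra}

Let $\one$ be the all-ones vector and $J=\one\one^\top$. By the Schur product theorem, a convergent power series with non-negative coefficients, applied entrywise, preserves positive semidefiniteness (PSD). The next lemma is a form of the fact that diagonally dominant similarity matrices have non-negative weightings; compare \cite{LM16}.

\begin{lemma}\label{lem:dd}
Let $M$ be a symmetric $m\times m$ matrix with non-negative entries and unit diagonal. If $d_i:=\sum_{j\ne i}M_{ij}\le1$ for all $i$, then $M\succeq J/m$.
\end{lemma}
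\begin{proof}
For every $x\in\R^m$,
\begin{align*}
x^\top Mx&=\sum_{i<j}M_{ij}(x_i+x_j)^2+\sum_i(1-d_i)x_i^2,\\
\one^\top x&=\sum_{i<j}M_{ij}(x_i+x_j)+\sum_i(1-d_i)x_i.
\end{align*}
The weights $M_{ij}$ and $1-d_i$ are non-negative, and their total is $m-\frac12\sum_id_i\le m$. Cauchy--Schwarz gives $(\one^\top x)^2\le m\,x^\top Mx$.
\end{proof}

\subsection{Log-Concave Polynomials}

A set of integer vectors is \emph{M-convex} if, whenever it contains $\alpha,\beta$ with $\alpha_i>\beta_i$, it contains $\alpha-e_i+e_j$ for some $j$ with $\alpha_j<\beta_j$.

\begin{theorem}[{\cite[Section 2]{BH20}}]\label{thm:BH}
The following hold for homogeneous polynomials with non-negative coefficients.
\begin{enumerate}[(i)]
\item A polynomial of degree $d\ge2$ is completely log-concave if and only if its support is M-convex and the Hessian of each partial derivative of order $d-2$ has at most one positive eigenvalue. Polynomials of degree at most one are completely log-concave.
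\item Complete log-concavity is preserved by coefficientwise limits, products, partial derivatives, and linear substitutions with non-negative coefficients.
\item The polynomial $\sum_kc_ky^kz^{d-k}$ is completely log-concave if and only if the sequence $c_k/\binom dk$ is log-concave and has no internal zeros.
\end{enumerate}
\end{theorem}

For a positive function $h:2^{[n]}\to\R_{>0}$ and $\tau\subseteq[n]$, define a matrix $M_\tau$, indexed by $[n]\setminus\tau$, by
\[
M_\tau(i,i)=1,\qquad M_\tau(i,j)=1-\frac{h(\tau)\,h(\tau+i+j)}{h(\tau+i)\,h(\tau+j)}\quad(i\ne j).
\]
The following reduction is standard; versions appear in \cite{BH20,ACDEHW26,CW26,HT26}.

\begin{lemma}\label{lem:local}
Let $h$ be positive, and let $\tau$ range over the sets with $m:=n-|\tau|\ge2$.
\begin{enumerate}[(i)]
\item $H_h$ is completely log-concave if and only if $M_\tau\succeq J/m$ for all $\tau$.
\item $\sum_Sh(S)\,x^Sy^{n-|S|}/(n-|S|)!$ is completely log-concave if and only if $M_\tau\succeq0$ for all $\tau$.
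\end{enumerate}
\end{lemma}
\begin{proof}
Both polynomials have the support of $\prod_i(y+x_i)$, which is M-convex. Their nonzero derivatives of order $n-2$ come from the operators $\partial_y^{m-2}\prod_{i\in\tau}\partial_{x_i}$. Each is a positive multiple of
\[
c\,h(\tau)u^2+2u\sum_ih(\tau+i)x_i+\sum_{i\ne j}h(\tau+i+j)x_ix_j,
\]
where the last sum runs over ordered pairs outside $\tau$. In (i) we have $u=(m-1)y$ and $c=m/(m-1)$. In (ii) we have $u=y$ and $c=1$. Divide by $h(\tau)$ and put $z_i=h(\tau+i)x_i/h(\tau)$. The form becomes
\[
cu^2+2u\,\one^\top z+z^\top(J-M_\tau)z
=c\Bigl(u+\frac{\one^\top z}{c}\Bigr)^2-z^\top\Bigl(M_\tau-\Bigl(1-\frac1c\Bigr)J\Bigr)z.
\]
It has at most one positive eigenvalue exactly when $M_\tau\succeq(1-1/c)J$. Now apply Theorem~\ref{thm:BH}(i).
\end{proof}

Following \cite{AASV21}, a polynomial $p$ is \emph{$\alpha$-fractionally log-concave} if it is zero or $\log p(z_1^\alpha,z_2^\alpha,\dots)$ is concave on the positive orthant.

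\subsection{Random Walks}

Let $\mu$ be a distribution on $k$-element sets. A step of the \emph{down-up walk} deletes a uniformly random element, and then moves to a $k$-element superset of what remains, chosen in proportion to $\mu$.

\begin{theorem}[\cite{ALOVV21}]\label{thm:walk}
If $\sum_S\mu(S)x^S$ is log-concave, then from any state in the support, the down-up walk is within total variation distance $\epsilon$ of $\mu$ after $O(k\log(k/\epsilon))$ steps.
\end{theorem}

\subsection{Submodular and Self-Bounding Functions}

A function $f$ is \emph{monotone} if $f(\tau+i)\ge f(\tau)$ for all $\tau$ and $i$. It is \emph{submodular} if $f(\tau+i)+f(\tau+j)\ge f(\tau)+f(\tau+i+j)$ for all $\tau$ and distinct $i,j\notin\tau$. A \emph{coverage function} has the form $S\mapsto w(\bigcup_{i\in S}A_i)$, where the $A_i$ are subsets of a finite set with a measure $w$.

\begin{definition}[\cite{AO23}]\label{def:s2c}
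For $n\ge2$, a function $f$ is \emph{strongly 2-coverage} if for each $\tau$ with $|\tau|\le n-2$, some coverage function on $[n]\setminus\tau$ agrees with $S\mapsto f(\tau\cup S)-f(\tau)$ on all sets of size one or two.
\end{definition}

These functions are monotone and submodular \cite[Proposition 3.3]{AO23}. The next definition is a scale-free form of a notion of Boucheron, Lugosi and Massart \cite{BLM00}.

\begin{definition}
A function $f$ is \emph{self-bounding} if it is monotone and $\sum_{i\in S}\bigl(f(S)-f(S-i)\bigr)\le f(S)$ for every $S$.
\end{definition}

\begin{fact}[see \cite{Von10}]\label{fact:sb}
Monotone submodular functions are self-bounding. So are XOS functions, that is, maxima of linear functions with non-negative weights.
\end{fact}
\begin{proof}
In the first case, add the elements of $S$ one at a time. The increment of $f$ when $i$ is added is at least $f(S)-f(S-i)$, and the increments sum to $f(S)-f(\emptyset)$. In the second case, take a linear function $\ell$ that attains the maximum at $S$. Then $f(S)-f(S-i)\le\ell(\{i\})$.
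\end{proof}

\section{Main Contributions}

Fix $f$ and $\tau\subsetneq[n]$, and write $g_i=f(\tau+i)-f(\tau)$ for $i\notin\tau$. The \emph{overlap matrix} $B_\tau$, indexed by $[n]\setminus\tau$, is given by
\[
B_\tau(i,i)=2g_i,\qquad B_\tau(i,j)=f(\tau+i)+f(\tau+j)-f(\tau)-f(\tau+i+j)\quad(i\ne j).
\]
All overlap matrices are entrywise non-negative exactly when $f$ is monotone and submodular.

\begin{definition}[PSD-Coverage Functions]
A function $f:2^{[n]}\to\R_{\ge0}$ is \emph{PSD-coverage} if it is monotone and submodular, and $B_\tau\succeq0$ for all $\tau\subsetneq[n]$.
\end{definition}

Overlap matrices of coverage functions appear in \cite[Lemma 5.1]{AO23}, where they are shown to satisfy the stronger inequality $B_\tau\succeq\diag(g)$. That inequality says that the discrete Hessian of Dughmi, Roughgarden and Yan \cite{DRY11} is negative semidefinite.

The next two propositions are proved in Section~\ref{sec:basic} and Appendix~\ref{app:det}, respectively. A \emph{Bernstein function} has the form $\phi(t)=a+bt+\int_0^\infty(1-e^{-st})\,d\rho(s)$, where $a,b\ge0$ and $\rho$ is a positive measure for which the integral converges. Examples are $\log(1+t)$ and $t^\beta$ for $0<\beta\le1$.

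\begin{proposition}\label{prop:basic}
The PSD-coverage functions form a convex cone that contains all strongly 2-coverage functions. If $f$ is PSD-coverage and $\phi$ is a Bernstein function, then $\phi\circ f$ is PSD-coverage.
\end{proposition}

\begin{proposition}\label{prop:det}
Let $L\succeq0$, and let $L_S$ be its principal submatrix indexed by $S$. Then $f(S)=\log\det(I+L_S)$ is PSD-coverage. For some $L$ it is not strongly 2-coverage.
\end{proposition}

Our first theorem improves both the hypothesis and the conclusion of Theorem~\ref{thm:AO}. It is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
If $f$ is PSD-coverage, then $H_f$ is completely log-concave.
\end{theorem}

The degree cannot be lowered further, since $f([n])>0$ unless $f=0$. To state the converse, take disjoint sets $\tau,A\subseteq[n]$, a finite set $T$ of new elements, and weights $t_b\ge0$ for $b\in T$. We call the function
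\[
h(S)=f\bigl(\tau\cup(S\cap A)\bigr)-f(\tau)+\sum_{b\in S\cap T}t_b\qquad(S\subseteq A\sqcup T)
\]
an \emph{extended minor} of $f$. Its homogenization $H_h$ has degree $|A|+|T|$. Coverage functions and strongly 2-coverage functions are both closed under taking extended minors. The following theorem is proved in Section~\ref{sec:neg}.

\begin{theorem}\label{thm:converse}
For a monotone function $f$, the following are equivalent.
\begin{enumerate}[(i)]
\item $f$ is PSD-coverage.
\item $H_h$ is completely log-concave for every extended minor $h$ of $f$.
\item $f$ is submodular, and $yH_h$ is completely log-concave for every extended minor $h$ of $f$.
\item $f$ is submodular, and every extended minor of $f$ has a log-concave quadratic part.
\end{enumerate}
\end{theorem}

So among classes of monotone submodular functions closed under extended minors, PSD-coverage is the largest one for which even the conclusion of Theorem~\ref{thm:AO} holds. After complementation, no semidefinite condition is needed. We prove this in Section~\ref{sec:dual}.

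\begin{theorem}\label{thm:dual}
Let $f:2^{[n]}\to\R_{\ge0}$.
\begin{enumerate}[(i)]
\item If $f$ is monotone and submodular, then $H_f^*$ is completely log-concave.
\item If $f$ is self-bounding, then $\sum_Sf(S)\,x^{[n]\setminus S}\,y^{|S|}/|S|!$ is completely log-concave.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:ulc} follows from (i): substitute $x_i=z/\lambda_i$, multiply by $\prod_i\lambda_i$, and apply Theorem~\ref{thm:BH}(iii). In (ii), applying $\partial_y^d$ and setting $y=0$ shows that $\sum_{|S|=d}f(S)x^{[n]\setminus S}$ is completely log-concave. Theorem~\ref{thm:walk}, applied to complements, then gives the following.

\begin{corollary}
Let $f$ be self-bounding and positive on some set of size $d<n$. Consider the walk on $d$-element sets that adds a uniformly random new element, and then moves to a $d$-element subset chosen in proportion to $f$. From any state with $f>0$, it is within total variation distance $\epsilon$ of the distribution proportional to $f$ after $O\bigl((n-d)\log\frac{n-d}{\epsilon}\bigr)$ steps.
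\end{corollary}

Our last theorem, proved in Section~\ref{sec:frac}, limits how badly $H_f$ itself can fail to be log-concave.

\begin{theorem}\label{thm:frac}
If $f$ is self-bounding, and in particular if $f$ is monotone and submodular, then $H_f$ is $3/4$-fractionally log-concave.
\end{theorem}

The exponent cannot be replaced by $1$ (Proposition~\ref{prop:entropy}). We do not claim that $3/4$ is optimal.

\section{Basic Properties of PSD-Coverage Functions}\label{sec:basic}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The matrices $B_\tau$ depend linearly on $f$, so the class is a closed convex cone. It contains the non-negative constants.

Let $f$ be strongly 2-coverage. If $|\tau|=n-1$, then $B_\tau\succeq0$ by monotonicity. Otherwise, let $A_i$ and $w$ describe the coverage function at $\tau$. Then
\[
B_\tau=\bigl[w(A_i\cap A_j)\bigr]_{i,j}+\diag(g).
\]
The first summand is a Gram matrix, so $B_\tau\succeq0$.

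For the last claim, since the class is a closed convex cone, it suffices to treat $\phi(t)=1-e^{-t}$. Let $B'_\tau$ be the overlap matrix of $1-e^{-f}$, and put $q_i=e^{-g_i}$. For all $i,j$, including $i=j$, substitution gives
\[
e^{f(\tau)}B'_\tau(i,j)=(1-q_i)(1-q_j)+q_iq_j\bigl(e^{B_\tau(i,j)}-1\bigr).
\]
Both terms are non-negative. The first defines a PSD matrix of rank at most one, and the second defines a PSD matrix by the Schur product theorem.
\end{proof}

\section{Complete Log-Concavity of the Homogenization}\label{sec:main}

We need the bound $M_\tau\succeq J/m$. In \cite{ACDEHW26} this bound is derived from an ultrametric structure, which our matrices lack. Instead we show that if it failed, a certain linear system would have a positive solution, and that positivity forces the bound. The second step is Leinster's observation that a space with a non-negative weighting has magnitude at most its number of points \cite[Section 2.4]{Lei13}.

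\begin{lemma}\label{lem:key}
Let $g\in\R^m_{\ge0}$, and let $B\succeq0$ have non-negative entries and diagonal $B_{ii}=2g_i$. Then
\[
I+B+gg^\top\ \succeq\ \frac1m(\one+g)(\one+g)^\top.
\]
\end{lemma}
\begin{proof}
Put $N=I+B+gg^\top$ and $a=\one+g$. The matrix $N$ is positive definite, has non-negative entries, and satisfies $N_{ii}=a_i^2$. Let $w=N^{-1}a$ and $s=a^\top w=w^\top Nw$. By Cauchy--Schwarz,
\[
(a^\top x)^2=(w^\top Nx)^2\le s\cdot x^\top Nx\qquad\text{for all }x.
\]
So it suffices to prove $s\le m$.

Suppose that $s>m$. Since $B\succeq0$, we have $w^\top(I+gg^\top)w\le s$. Therefore
\[
\|w-\one\|^2+(g^\top w-1)^2=w^\top(I+gg^\top)w-2a^\top w+m+1\le m+1-s<1.
\]
Hence $|w_i-1|<1$ for every $i$, and $w$ is a positive vector. As $N$ has non-negative entries,
\[
a_i=(Nw)_i\ge N_{ii}w_i=a_i^2w_i .
\]
Thus $a_iw_i\le1$ for every $i$. Summing gives $s\le m$, a contradiction.
\end{proof}

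\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a positive constant to $f$ does not change its overlap matrices. By closure under limits, we may therefore assume $f>0$. Fix $\tau$ with $m=n-|\tau|\ge2$. Scaling $f$ does not change $M_\tau$, so assume also that $f(\tau)=1$. Then $f(\tau+i)=1+g_i$, and for $i\ne j$,
\[
B_\tau(i,j)+g_ig_j=f(\tau+i)f(\tau+j)-f(\tau+i+j).
\]
With $D=\diag(\one+g)$, this gives $I+B_\tau+gg^\top=DM_\tau D$. Lemma~\ref{lem:key} says that $DM_\tau D\succeq DJD/m$. Hence $M_\tau\succeq J/m$, and Lemma~\ref{lem:local}(i) applies.
\end{proof}

\section{Complete Log-Concavity of the Complementary Polynomial}\label{sec:dual}

For $H_f$, the matrices $M_\tau$ record the gains from adding elements to a set, and the sum of these gains can be far larger than the value of the set. For $H_f^*$ they record the losses from deleting elements, and the self-bounding property controls the sum of those.

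\begin{proof}[Proof of Theorem~\ref{thm:dual}]
In both parts $f$ is self-bounding, by Fact~\ref{fact:sb}. Both hypotheses survive adding a positive constant, so we may assume $f>0$. We apply Lemma~\ref{lem:local} to $h(S)=f([n]\setminus S)$. The two polynomials of that lemma are then the two polynomials of the theorem.

Fix $\tau$, and put $W=[n]\setminus\tau$ and $m=|W|\ge2$. For $i,j\in W$ define
\[
a_j=\frac{f(W)-f(W-j)}{f(W)},\qquad
P_{ij}=\frac{f(W-i)-f(W-i-j)}{f(W-i)}.
\]
These numbers lie in $[0,1)$, and $P_{ii}=0$. The self-bounding property at $W$ and at $W-i$ gives
\begin{equation}\label{eq:sub}
\sum_ja_j\le1,\qquad\sum_jP_{ij}\le1\quad\text{for every }i.
\end{equation}
For $i\ne j$ we have
\begin{equation}\label{eq:M}
M_\tau(i,j)=1-\frac{1-P_{ij}}{1-a_j}=\frac{P_{ij}-a_j}{1-a_j}.
\end{equation}

\emph{Part (i).} Let $i\ne j$. By submodularity, the numerator of $P_{ij}$ is at least that of $a_j$. By monotonicity, its denominator is at most that of $a_j$. So $P_{ij}\ge a_j$, and \eqref{eq:M} gives $0\le M_\tau(i,j)\le P_{ij}$. By \eqref{eq:sub} and Lemma~\ref{lem:dd}, we get $M_\tau\succeq J/m$.

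\emph{Part (ii).} Put $D=\diag(\one-a)$ and $K=P-\one a^\top$. By \eqref{eq:M} and $M_\tau(i,i)=1$,
\[
M_\tau D=I+K.
\]
For $v\in\R^W$, let $\omega(v)$ be the length of the smallest interval containing $0$ and all coordinates of $v$. Then $\omega(v)>0$ for $v\ne0$, and $\omega(\theta v)=|\theta|\,\omega(v)$ for real $\theta$.

By \eqref{eq:sub}, the numbers $a^\top v$ and $(Pv)_i$ all lie in this interval. Subtracting $a^\top v$ from them gives $0$ and the coordinates of $Kv$. Hence $\omega(Kv)\le\omega(v)$, so every real eigenvalue of $K$ lies in $[-1,1]$. The symmetric matrix $D^{1/2}M_\tau D^{1/2}$ is similar to $I+K$, so its eigenvalues are non-negative. Therefore $M_\tau\succeq0$.
\end{proof}

\section{Fractional Log-Concavity of the Homogenization}\label{sec:frac}

As in \cite{AASV21}, we express fractional log-concavity as a variance bound. The main step compares a product measure with its reweighting by $f$.

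\begin{lemma}\label{lem:var}
Let $f\ne0$ be self-bounding, and put $\xi_i(S)=1$ if $i\in S$ and $\xi_i(S)=0$ otherwise. Let $\nu$ be the product measure with $\E_\nu\xi_i=p_i\in(0,1)$, and let $\mu$ be the distribution proportional to $f\nu$. For $w\in\R^n$, put $u_i=w_i(\xi_i-p_i)$ and $U=\sum_iu_i$. Then $\E_\mu\xi_i\ge p_i$ for all $i$, and
\[
\tfrac34\Var_\mu U+(\E_\mu U)^2\le\sum_i\E_\mu u_i^2.
\]
\end{lemma}
\begin{proof}
Scale $f$ so that $\E_\nu f=1$. Put $\Delta_i(S)=f(S)-f(S-i)\ge0$, which vanishes when $i\notin S$. The function $f-\Delta_i$ does not depend on $\xi_i$. So for every $Y$ that does not depend on $\xi_i$,
\begin{equation}\label{eq:parts}
\E_\mu[(\xi_i-p_i)Y]=\E_\nu[\Delta_i\,(\xi_i-p_i)Y].
\end{equation}
Taking $Y=1$ gives $\E_\mu\xi_i-p_i=(1-p_i)\E_\nu\Delta_i\ge0$.

Let $\delta=\E_\mu U$ and $V=U+\delta$. Apply \eqref{eq:parts} with $Y=w_i(V-u_i)$, and use $u_i(V-u_i)\le V^2/4$:
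\[
\E_\mu[u_i(V-u_i)]=\E_\nu[\Delta_i\,u_i(V-u_i)]\le\tfrac14\E_\nu[\Delta_iV^2].
\]
Since $\sum_i\Delta_i\le f$, summing over $i$ yields
\[
\E_\mu[UV]-\sum_i\E_\mu u_i^2\le\tfrac14\E_\mu V^2.
\]
Finally, $\E_\mu[UV]=\Var_\mu U+2\delta^2$ and $\E_\mu V^2=\Var_\mu U+4\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Assume $f\ne0$ and let $\alpha=3/4$. Fix a positive point $(y,x)$ and a vector $(v_0,\dots,v_n)$. We must show that $\psi''(0)\le0$, where
\[
\psi(t)=\log H_f\bigl(y^\alpha(1+tv_0)^\alpha,\ x_1^\alpha(1+tv_1)^\alpha,\ \dots,\ x_n^\alpha(1+tv_n)^\alpha\bigr).
\]
Use the notation of Lemma~\ref{lem:var}, with $p_i=x_i^\alpha/(x_i^\alpha+y^\alpha)$ and $w_i=v_i-v_0$. Put $X_i=v_0+w_i\xi_i$. Then $\psi(t)-\psi(0)=\log\E_\mu\prod_i(1+tX_i)^\alpha$. Since $\sum_iX_i-U$ is constant,
\[
\psi''(0)=\alpha^2\Var_\mu U-\alpha\sum_i\E_\mu X_i^2.
\]

Put $z_i=p_iw_i$ and $g_i=(\E_\mu\xi_i-p_i)/p_i\ge0$. Then $X_i=u_i+v_0+z_i$ and $\E_\mu u_i=g_iz_i$. By Lemma~\ref{lem:var},
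\begin{align*}
\sum_i\E_\mu X_i^2-\tfrac34\Var_\mu U
&\ge(g^\top z)^2+2\sum_ig_iz_i(v_0+z_i)+\sum_i(v_0+z_i)^2\\
&=z^\top\bigl(I+2\diag(g)+gg^\top\bigr)z+2v_0(\one+g)^\top z+nv_0^2\\
&\ge\frac1n\bigl((\one+g)^\top z+nv_0\bigr)^2.
\end{align*}
The last step is Lemma~\ref{lem:key} with $B=2\diag(g)$. Hence $\psi''(0)\le0$.
\end{proof}

\section{Negative Results}\label{sec:neg}

We first show that the class in Theorem~\ref{thm:main} is maximal.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i)$\Rightarrow$(ii). Each overlap matrix of an extended minor $h$ is the direct sum of a non-negative diagonal matrix and a principal submatrix of an overlap matrix of $f$. So $h$ is PSD-coverage, and Theorem~\ref{thm:main} applies.

(ii)$\Rightarrow$(iii). By closure under products, only submodularity needs proof. Fix $\tau$ and distinct $i,j\notin\tau$. Take $A=\{i,j\}$ and one new element $b$ of weight $t>0$. Then
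\[
\partial_{x_b}H_h=ty^2+(t+g_i)yx_i+(t+g_j)yx_j+\bigl(t+g_i+g_j-B_\tau(i,j)\bigr)x_ix_j
\]
is completely log-concave, and it is the homogenization of a positive function on two elements. Lemma~\ref{lem:local}(i), tested on the vector $\one$, gives
\[
t\bigl(t+g_i+g_j-B_\tau(i,j)\bigr)\le(t+g_i)(t+g_j).
\]
Thus $B_\tau(i,j)\ge-g_ig_j/t$. Let $t\to\infty$.

(iii)$\Rightarrow$(iv). If the quadratic part of $h$ is nonzero, we obtain a positive multiple of it by differentiating $yH_h$ in $y$ down to degree two and setting $y=0$.

(iv)$\Rightarrow$(i). Fix $\tau\subsetneq[n]$. Take $A=[n]\setminus\tau$ and two new elements $a,b$, with weights $0$ and $t>0$. For $z=(x,z_a,z_b)\in\R^A\times\R^2$, put
\[
\sigma(z)=\one^\top x+z_a+z_b,\qquad\ell(z)=g^\top x+tz_b.
\]
The Hessian of the quadratic part of $h$ is the bilinear form
\[
Q(z,z')=\sigma(z)\ell(z')+\ell(z)\sigma(z')-x^\top B_\tau x'-2tz_bz_b'.
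\]
The vector $e=(0,1,1)$ has $Q(e,e)=2t>0$. Log-concavity, extended to $e$ by continuity of the second derivatives of $\log Q(z,z)$, implies that $Q(z,z)\le0$ whenever $Q(z,e)=0$.

Given $x$, choose $z_b=-g^\top x/t$, and then choose $z_a$ so that $\sigma(z)=2z_b$. Then $\ell(z)=0$ and $Q(z,e)=0$. Hence
\[
0\le-Q(z,z)=x^\top B_\tau x+\frac{2(g^\top x)^2}{t}.
\]
Letting $t\to\infty$ gives $B_\tau\succeq0$.
\end{proof}

Joint entropy is monotone and submodular, so Theorems~\ref{thm:dual} and~\ref{thm:frac} apply to it. The conclusion of Theorem~\ref{thm:main} can fail for it.

\begin{proposition}\label{prop:entropy}
There are ten random variables whose joint entropy function $f$ has the following property: neither $H_f$ nor the quadratic part of $f$ is log-concave.
\end{proposition}
\begin{proof}
Let $X$ be a uniformly random $2\times2$ matrix over $\mathbb F_5$. Take the five variables $(1,a)X$ and the five variables $X(1,a)^\top$, for $a\in\mathbb F_5$, and measure entropy in base $5$. Two variables of the same kind have joint entropy $4$. Two of different kinds have joint entropy $3$. So the Hessian of the quadratic part is
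\[
\begin{pmatrix}4(J-I)&3J\\3J&4(J-I)\end{pmatrix}.
\]
It has eigenvalue $31$ on $(\one,\one)$ and eigenvalue $1$ on $v=(\one,-\one)$.

Let $p(x)$ be either the quadratic part or $H_f(1,x)$. At $x=t\one$, the first derivative of $p$ along $v$ vanishes, by the symmetry $X\mapsto X^\top$. The second derivative is $10+O(t)$. So $\log p$ is not concave there for small $t>0$.
\end{proof}

In particular, joint entropy is not always a coverage function, contrary to \cite[Proposition 2.13]{AO23}. The weights used there are multivariate mutual informations, which can be negative. The main theorems of \cite{AO23} do not depend on that proposition.

Finally, the factorials in Theorem~\ref{thm:dual}(ii) cannot be traded for extra factors of $y$.

\begin{proposition}
There is an XOS function $f$ such that $y^rH_f^*$ is not completely log-concave for any integer $r\ge0$.
\end{proposition}
\begin{proof}
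Let $f(S)=\max\{|S\cap\{1,2\}|,\,|S\cap\{3\}|\}$ on $[3]$. Substituting $x_1=x_2=z$ and $x_3=0$ in $y^rH_f^*$ gives $y^{r+1}(2y^2+2yz+z^2)$, of degree $d=r+3$. Theorem~\ref{thm:BH}(iii) would require $4/d^2\ge4/(d(d-1))$, which is false.
\end{proof}

\appendix
\section{Log-Determinants as PSD-Coverage Functions}\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Fix $\tau$, and let $K$ be the Schur complement of the block indexed by $\tau$ in $I+L$. Then $f(\tau\cup S)-f(\tau)=\log\det K_S$. Also $K\succeq I$, because $K^{-1}$ is a principal submatrix of $(I+L)^{-1}\preceq I$.

Put $C_{ij}=(K-I)_{ij}/\sqrt{K_{ii}K_{jj}}$. The matrix $C$ is PSD with diagonal entries in $[0,1)$, so $|C_{ij}|<1$ for all $i,j$. We have
\[
B_\tau(i,j)=-\log(1-C_{ij}^2)\quad(i\ne j),\qquad
B_\tau(i,i)=-2\log(1-C_{ii})\ge-\log(1-C_{ii}^2).
\]
These entries are non-negative. The matrix $[-\log(1-C_{ij}^2)]_{i,j}$ is PSD by the Schur product theorem, so $B_\tau\succeq0$.

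For the second claim we use the classical pentagon example of a non-negative PSD matrix that is not a Gram matrix of non-negative vectors. Split the ground set into groups $G_0,\dots,G_4$ of size $k$. For $i\in G_a$ and $j\in G_b$, put $L_{ij}=\epsilon\cos(\pi(a-b)/5)$. This is a Gram matrix of vectors in the plane.

Suppose that a coverage function, with sets $A_i$ and measure $w$, agrees with $f$ on sets of size one or two. Then $w(A_i)=\log(1+\epsilon)$. For distinct $i\in G_a$ and $j\in G_b$,
\[
w(A_i\cap A_j)=\epsilon^2\cos^2(\pi(a-b)/5)+O(\epsilon^3),
\]
uniformly in $k$. Let $\varphi_a$ be the sum of the indicator functions of the $A_i$ with $i\in G_a$. The Motzkin--Straus inequality \cite{MS65} for the $5$-cycle states that
\[
\Bigl(\sum_a\varphi_a\Bigr)^2\ge4\sum_a\varphi_a\varphi_{a+1}
\]
for non-negative numbers $\varphi_a$, with indices modulo $5$. Integrate it against $w$ and divide by $k^2\epsilon^2$. This gives
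\[
\frac{25}2+O(\epsilon)+O\Bigl(\frac1{k\epsilon}\Bigr)\ge20\cos^2(\pi/5)>13,
\]
which fails when $\epsilon$ is small and $k\epsilon$ is large.
\end{proof}

\end{document}
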